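\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\numberwithin{equation}{section}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\tr}{\operatorname{Tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\vol}{\operatorname{vol}}
\renewcommand{\epsilon}{\varepsilon}

\title{Quantum tomography from few explicit observables}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\section{Introduction}

The PhaseLift algorithm of \cite{CSV} recovers a signal $x\in\C^n$ from random intensity measurements by semidefinite programming. Voroninski \cite{Vor} proved that it recovers a given pure state from the outcome distributions of $O(1)$ observables, provided their eigenbases are drawn independently from Haar measure. We identify such observables with unitaries $U_1,\dots,U_r$ and write
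\[
\cA(X)=\frac1r\big\{\diag(U_jXU_j^*)\big\}_{j=1}^r\in\mathbb{R}^{rn}.
\]
Given data $y$, the noise-aware form of PhaseLift is
\begin{equation}\label{eq:pl}
\begin{array}{ll}
\text{minimize} & \quad\|\cA(X)-y\|_1\\
\text{subject to} & \quad X\succeq0,\ \tr X=1.
\end{array}
\end{equation}
Here $\|\cdot\|_1$ is the $\ell_1$ norm of a vector or the trace norm of a matrix. Call the family \emph{$(k,K)$-stable} if
\begin{equation}\label{eq:stable}
\|\rho-\sigma\|_1\le K\,\|\cA(\rho-\sigma)\|_1
\end{equation}
for all states $\rho$ and all states $\sigma$ of rank at most $k$. For such a family and such a $\sigma$, every solution of \eqref{eq:pl} is within $2K\|y-\cA(\sigma)\|_1$ of $\sigma$ in trace norm. In particular, noiseless recovery is exact.

The aim of \cite{Vor} was to move toward physically realizable measurements. But a Haar unitary on $q$ qubits needs exponentially many gates, so one would like to replace the random observables by explicit and efficient ones. Explicit choices are known for the uniqueness problem that grew out of Wright's conjecture. Four bases distinguish all pure states from one another \cite{MV,Jam,CHST}, and five explicit bases distinguish them from all states \cite{Five} (see also \cite{Kech}). The constant $K$ in \cite{Five} comes from compactness and is not estimated there.

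The usual structured substitutes for Haar measure use a growing number of settings. The best guarantee we know for coded diffraction takes $O(\log n)$ random masks for a fixed signal \cite{HL}, and no $q$ stabilizer bases distinguish all pure states of $q$ qubits \cite{YXZ}. Xiao, Yang and Zhu \cite{XYZ} recently showed that five Haar bases retain a constant fraction of the quantum Fisher information at every pure state, while $n+1$ mutually unbiased bases retain only the fraction $1/(n+1)$. They ask for explicit bases with guarantees comparable to the Haar ones.

We show that a constant number of explicit, efficient observables suffices, with $K=n^{o(1)}$. Logarithms are to base $2$.

\begin{theorem}\label{thm:main}
For every $k\ge1$ there are constants $r(k)$ and $C(k)$ with the following property. For every $n\ge16$ there is a $(k,K)$-stable family of at most $r(k)$ unitaries on $\C^n$ with
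\[
K\le(\log n)^{C(k)\log\log\log n},
\]
computable deterministically in time $n^{O(1)}$. If $n=2^q$, each unitary is a circuit of $q^{O(1)}$ one- and two-qubit gates, and a deterministic algorithm writes these circuits down in time $q^{O(1)}$.
\end{theorem}

Our circuits may use work qubits that start and end in $|0\rangle$, so each one measures an orthonormal basis of $\C^n$. Gates and entries are computed to any prescribed precision. An error of $1/(4K)$ in operator norm in each $U_j$ at most doubles $K$. With $M$ copies of the state per basis, the empirical frequencies have expected $\ell_1$ error at most $\sqrt{n/M}$. Hence \eqref{eq:pl} learns every pure state to trace distance $\eta$ from $n^{1+o(1)}/\eta^2$ copies, using $O(1)$ fixed circuits.

The bound on $K$ is not dimension-free, and our second theorem identifies the obstacle. Say that an isometry $V:\C^p\to\C^M$ has \emph{distortion} at most $\Delta$ if $\|Vx\|_1\ge\sqrt M\|x\|_2/\Delta$ for all $x$. Kashin \cite{Kas} proved that random isometries with $M=2p$ have bounded distortion. Finding explicit ones with $M=O(p)$ is a long-standing problem. The best explicit bound known to us is $(\log M)^{O(\log\log\log M)}$, due to Guruswami, Lee and Razborov \cite{GLR}.

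\begin{theorem}\label{thm:equiv}
\textup{(a)} For all $k$ and $R$ there are constants $r$ and $C$ with the following property. From an isometry $\C^p\to\C^M$ of distortion at most $\Delta$, and any $n$ with $8kM\le n\le Rp$, one can compute in polynomial time a $(k,C\Delta^{4k+1})$-stable family of at most $r$ unitaries on $\C^n$.

\textup{(b)} If $U_1,\dots,U_r$ are $(1,K)$-stable and $n\ge2$, then $x\mapsto r^{-1/2}(U_1x,\dots,U_rx)$ has distortion at most $\sqr2K$.
\end{theorem}

So for explicit families of $O(1)$ observables, the best stability constant is polynomially equivalent to the best explicit distortion. Bounded $K$ is attainable if and only if Kashin's theorem can be made explicit for some proportional dimension. Bounded $K$ can also be had with a little randomness.

\begin{theorem}\label{thm:sub}
For all $k$ and $\gamma>0$ there are constants $r$ and $K$ such that, for every $n=2^q$, there is a $(k,K)$-stable family of at most $r$ circuits with $O(n^\gamma)$ gates each.
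\end{theorem}

All three constructions verify the following criterion. Let $h$ be the smallest power of two exceeding $k$, so $h\le2k$. Suppose $hN\le n$, and label the first $hN$ coordinates of $\C^n$ by $[h]\times[N]$. For a vector or matrix $Y$ with $n$ rows, let $Y^{(a)}$ consist of its $h$ rows in the block $[h]\times\{a\}$. Write $s_{\min}$ for the smallest singular value.

\begin{lemma}\label{lem:crit}
Let $\cU$ be a finite family of unitaries on $\C^n$ and let $g>0$. Suppose that every $n\times h$ matrix $Y$ with orthonormal columns satisfies
\begin{equation}\label{eq:crit}
\sum_{U\in\cU}\sum_{a\in[N]}s_{\min}\big((UY)^{(a)}\big)^2\ge g.
\end{equation}
Let $O$ run over the $3^{\log h}$ product Pauli bases of $\C^h$. Then the unitaries $\big((O\otimes I_N)\oplus I\big)U$, $U\in\cU$, form a $(k,C_h|\cU|/g)$-stable family.
\end{lemma}

Section 2 builds an efficient isometry whose outputs can never be too concentrated. Section 3 turns any such isometry into unitaries satisfying \eqref{eq:crit}.

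The scale-by-scale plan of Section 2 is that of \cite{GLR}, including the use of unbiased bases, a sum-product estimate and spectral expanders. That paper intersects kernels. To obtain circuits we compose local isometries instead, as in \cite{Ind,FHS}, where the dimension grows by an unbounded factor. Measuring interferences along the edges of an expander is the polarization method of \cite{ABFM}, and our certificate is a relative of the graph Laplacian used in \cite{DJ}. Two further difficulties arise here: the measurements must be orthonormal bases of the original space, and their number must stay bounded although the isometry spreads only a vanishing part of the mass. Both are handled in Section 3 by working with determinants.

\section{Explicit spread isometries}

For a vector $v$ and a set $S$ of indices, $v_S$ is the restriction of $v$ to $S$. The \emph{density} of $S\subset[N]$ is $|S|/N$. An isometry $V:\C^p\to\C^N$ is \emph{$(\delta,\epsilon)$-spread} if $\|(Vx)_{T^c}\|_2\ge\epsilon\|x\|_2$ for all $x$ and all $T$ of density at most $\delta$.

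More generally, an isometry $W:\C^N\to\C^{N'}$ \emph{reduces erasures from $\mu$ to $\mu'$ with loss $\Lambda$} if for every $T\subset[N']$ of density at most $\mu$ there is $S\subset[N]$ of density at most $\mu'$ such that
\[
\|z_{S^c}\|_2\le\Lambda\|(Wz)_{T^c}\|_2\qquad\text{for all }z.
\]
Such reductions compose, and their losses multiply. If $\mu'<1/N$ then $S$ is empty, so $W$ is $(\mu,1/\Lambda)$-spread.

\begin{proposition}\label{prop:spread}
There are absolute constants $\delta_0,C>0$ such that, for all $N$ and all $b\ge4$, there is an isometry $W:\C^N\to\C^{N'}$ with $N\le N'\le2N$ that reduces erasures from $\delta_0$ to $2^{-b}$ with loss
\[
\Lambda(b)=b^{C\log\log b}.
\]
It is computable in polynomial time. If $N=2^q$, it is the restriction to the first $N$ basis vectors of a circuit on $q+1$ qubits, computable in time $q^{O(1)}$.
\end{proposition}

\subsection{Expanders and incidences}

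We use two known facts. The first is the incidence theorem of Bourgain, Katz and Tao \cite{BKT}, in the version for characteristic two given in \cite{Zuc}.

\medskip\noindent
\textbf{(I)} \emph{There are constants $\alpha\in(0,1/10)$ and $C$ with the following property. If $\F$ has $2^\ell$ elements with $\ell$ prime, and $M\le|\F|^{1.1}$, then at most $M$ points and at most $M$ lines in $\F^2$ have at most $CM^{3/2-\alpha}$ incidences.}

\medskip\noindent
\textbf{(E)} \emph{For all integers $v,e\ge0$ there are $2^e$ permutations $\pi_i$ of $\{0,1\}^v$ such that the operator $f\mapsto2^{-e}\sum_if\circ\pi_i$ has norm at most $2\cdot2^{-e/25}$ on functions of mean zero. The maps $(i,u)\mapsto\pi_i^{\pm1}(u)$ are computable in time polynomial in $v+e$.}

\medskip
To obtain (E), start from the eight affine permutations of $(\Z/2^{\lfloor v/2\rfloor})^2$ that define the Margulis--Gabber--Galil graph. Their average has norm at most $5\sqrt2/8$ on functions of mean zero \cite[Theorem 8.2]{HLW}. If $v$ is odd, let each act on the remaining bit in both possible ways. If $v$ is even, list each twice. Now take all words of length $\lfloor e/4\rfloor$ in these sixteen permutations, each equally often.

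\subsection{Peeling sparse sets}

Put $\beta=\alpha/8$. Let $\cP$ be a partition of a finite set $\Omega$ into blocks of size $B$, each identified with $\Z/B$. For $T\subset\Omega$, let $\cP(T)$ be the union of the blocks that contain more than $B^{1/2-\beta}$ points of $T$. A \emph{schedule} is a sequence $\cP_1,\dots,\cP_t$ of such partitions with a common $B$. The \emph{residue} of $T$ is $\cP_t(\cdots\cP_1(T))$, and the schedule \emph{clears} $T$ if the residue is empty.

\begin{lemma}\label{lem:peel}
There are absolute constants $t,b_0,c_0>0$ such that, whenever $Q\ge b\ge b_0$, there is a schedule on $\{0,1\}^Q$ of length $t$ and block size $B=2^\ell\ge2^{c_0b}$ under which every set of density at most $2^{-b}$ has a residue of density at most $2^{-6b}$. Each partition is given by a bijection $\{0,1\}^Q\to\{0,1\}^{Q-\ell}\times\Z/B$ that is computable, with its inverse, in time $Q^{O(1)}$.
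\end{lemma}

\begin{proof}
By Bertrand's postulate, choose a prime $\ell$ with $b/4\le3^{13}\ell\le b/2$. Taking $b_0$ large makes $B=2^\ell$ as large as we need.

We use one device repeatedly, namely the alternating decoder of \cite{Zem}. Suppose that a schedule on a set of size $D$ clears all sets of density at most $\tau$. Let $\Omega$ be the edge set of a $D$-regular bipartite multigraph. Run the schedule in parallel on the stars of all left vertices, then on the stars of all right vertices, and so on alternately. Each run is a \emph{round}.

Given $T\subset\Omega$, let $X_1$ be the set of left vertices with more than $\tau D$ edges in $T$. Let $X_{i+1}$ be the set of vertices on the side opposite to $X_i$ with more than $\tau D$ edges to $X_i$. By induction, the residue after $i$ rounds consists of edges meeting $X_i$. Also $|X_1|\le|T|/(\tau D)$.

Suppose that the normalized adjacency operator between the two sides has norm at most $\lambda\le\tau/2$ on functions of mean zero, and that $T$ has density at most $\tau^2/2$. Then $X_1$ has density at most $\tau/2$ in its side. Chebyshev's inequality, applied to the image of the indicator of $X_i$, gives inductively
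\begin{equation}\label{eq:contract}
|X_{i+1}|\le(2\lambda/\tau)^2|X_i|.
\end{equation}

\emph{Step 1: passing the square root.} For a finite field $\F$, let $G(\F)$ be the graph with edge set $\F^3$ in which $(u,v,x)$ joins the line $y=ux+v$ to the point $(x,ux+v)$. It is $|\F|$-regular. Take $|\F|=B$ and use the one-block schedule on each star, so that $\tau D=B^{1/2-\beta}$. If $|T|\le B^{3/2+3\alpha/8}$, then $|X_1|\le B^{1+\alpha/2}$.

Suppose $1\le M=|X_i|\le B^{1+\alpha/2}$, and choose $X'\subset X_{i+1}$ of size $\min(M,|X_{i+1}|)$. By (I),
\[
|X'|\le CM^{3/2-\alpha}B^{-1/2+\alpha/8}\le CB^{-5\alpha/8}M\le B^{-\alpha/2}M.
\]
This is less than $M$, so $X'=X_{i+1}$. A bounded number of rounds therefore clears $T$. We have a schedule of bounded length on $\Omega_1=\F^3$ that clears density $|\Omega_1|^{-\gamma_1}$, where $\gamma_1=1/2-\alpha/8$.

\emph{Step 2: improving the exponent.} Suppose that a schedule of bounded length on $\Omega_j$ clears density $\tau=D^{-\gamma_j}$, where $D=|\Omega_j|$ and $0<\gamma_j\le\gamma_1$. Regard $\Omega_j$ as a field and use $G(\Omega_j)$, whose edge set is $\Omega_{j+1}=\Omega_j^3$.

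Two lines of different slopes share one point, and distinct parallel lines share none. Thus the Gram matrix of the lines is $DI+J-J'$, where $J$ is the all-ones matrix and $J'\succeq0$ indicates equal slopes. Hence we may take $\lambda=D^{-1/2}$, and the factor in \eqref{eq:contract} is at most $4D^{-\alpha/4}$. A bounded number of rounds clears density $D^{-2\gamma_j}/2$, which for large $B$ is at least $|\Omega_{j+1}|^{-3\gamma_j/4}$. So we may take $\gamma_{j+1}=3\gamma_j/4$.

After twelve such steps $\gamma_{13}<1/50$. We obtain a schedule of bounded length on a set of size $D=2^e$, $e=3^{13}\ell$, that clears density $\tau=D^{-1/50}$.

\emph{Step 3: arbitrary $Q$.} Write $\{0,1\}^Q=\{0,1\}^{Q-e}\times\{0,1\}^e$. Let $(u,i)$ be an edge from $u$ to $\pi_i(u)$, with $\pi_i$ from (E). Then $\lambda\le2D^{-1/25}$, and the factor in \eqref{eq:contract} is at most $16D^{-1/25}\le2^{-b/200}$. Moreover $2^{-b}\le D^{-2}\le\tau^2/2$. So $1201$ rounds take any set of density at most $2^{-b}$ to a residue of density at most $2^{-6b}$.

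Each of the resulting bijections is a bounded composition of rearrangements of bits, maps $(u,v,x)\mapsto(x,ux+v,u)$, and the map $(u,i)\mapsto(\pi_i(u),i)$. The binary fields involved can be constructed deterministically in time $Q^{O(1)}$ \cite{Sho}.
\end{proof}

\subsection{One layer}

For $z\in\C^m\otimes\C^\Omega$ and $T\subset\Omega$, we write $z_T$ for the restriction of the second index to $T$.

\begin{lemma}\label{lem:layer}
Let $\cP$ be a partition of $\Omega$ with block size $B$, and suppose $B^{2\beta}\ge8m^3$. There is an isometry $J_\cP:\C^m\otimes\C^\Omega\to\C^{m+1}\otimes\C^\Omega$ such that, for all $z$ and all $T\subset\Omega$,
\[
\|z_{\Omega\setminus\cP(T)}\|_2\le\sqrt{2m+3}\,\|(J_\cP z)_{\Omega\setminus T}\|_2.
\]
\end{lemma}

\begin{proof}
The map acts separately on each block. So we may assume that $\Omega=\Z/B$ and $|T|\le B^{1/2-\beta}$. Let $\zeta=\exp(2\pi\sqrt{-1}/B)$. For $0\le j\le m$, let $\Psi_j$ be the unitary with entries $(\Psi_j)_{uv}=B^{-1/2}\zeta^{ju^2+uv}$. For $0<|d|\le m$ and any $w$, expanding the square gives
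\[
\Big|\sum_u\zeta^{du^2+wu}\Big|^2\le B\gcd(2d,B)\le2mB.
\]
Thus the entries of $\Psi_j^*\Psi_{j'}$, $j\ne j'$, have modulus at most $\sqrt{2m/B}$.

Embed $\C^m$ in $\C^{m+1}$ and apply the reflection that exchanges the last basis vector with the normalized all-ones vector. Doing this to the first index of $z$ gives vectors $z'_0,\dots,z'_m\in\C^B$ with sum zero. Define $J_\cP z=v=(v_0,\dots,v_m)$ by $v_j=\Psi_j^*z_j'$. This is an isometry, and $\sum_j\Psi_jv_j=0$.

Consider the Gram matrix of those columns of $\Psi_0,\dots,\Psi_m$ that are indexed by $T$. In each row, the moduli of the off-diagonal entries sum to at most $m|T|\sqrt{2m/B}\le1/2$. Therefore
\[
\tfrac12\|v_T\|_2^2\le\Big\|\sum_j\Psi_j(v_j)_T\Big\|_2^2=\Big\|\sum_j\Psi_j(v_j)_{T^c}\Big\|_2^2\le(m+1)\|v_{T^c}\|_2^2,
\]
where restrictions are extended by zero. So $\|z\|_2^2=\|v\|_2^2\le(2m+3)\|v_{T^c}\|_2^2$.
\end{proof}

\subsection{Composition over scales}

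\begin{lemma}\label{lem:stage}
There is an absolute constant $C_1\ge2$ such that, for all $N$, all integers $a\ge t+1$ and all $b\ge C_1\log a$, there is an isometry $\C^N\to\C^{N'}$ with $N\le N'\le(1+(t+1)/a)N$ that reduces erasures from $2^{-b}$ to $2^{-2b}$ with loss $a^{C_1}$.
\end{lemma}

\begin{proof}
If $N<2^b$, the identity will do. Otherwise choose $Q$ with $a\le N/2^Q<2a$, and let $m=\lceil N/2^Q\rceil\le2a$. For $C_1$ large we have $2^{b/2}\ge3a$, and hence $Q\ge b/2\ge b_0$. Pad with zeros to embed $\C^N$ in $\C^m\otimes\C^\Omega$, where $\Omega=\{0,1\}^Q$ records the last $Q$ binary digits of the index.

Take the schedule of Lemma \ref{lem:peel} with parameter $b/2$, and set
\[
W=J_{\cP_1}\circ\cdots\circ J_{\cP_t}.
\]
The first tensor factor grows from dimension $m$ to $m+t\le3a$. Lemma \ref{lem:layer} applies to every layer, because $B^{2\beta}\ge a^{c_0\beta C_1}\ge8(3a)^3$ for $C_1$ large. The output dimension is $N'=(m+t)2^Q\le N+(t+1)N/a$.

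A subset of $[N']$ of density at most $2^{-b}$ projects to a set $T\subset\Omega$ of density at most $3a2^{-b}\le2^{-b/2}$. The residue of $T$ has density at most $2^{-3b}$. Let $S\subset[N]$ be the set of indices lying above this residue. Then $|S|\le m2^Q2^{-3b}\le2^{-2b}N$. Applying Lemma \ref{lem:layer} $t$ times gives the required inequality, with loss $(6a+3)^{t/2}\le a^{C_1}$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:spread}]
Let $a_j=3(t+1)j^2$ and $b_j=2^{j-1}b_1$, where the constant $b_1$ is so large that $b_j\ge C_1\log a_j$ for all $j\ge1$. Put $\delta_0=2^{-b_1}$. Let $L\ge0$ be minimal with $b_{L+1}\ge b$, so that $L\le\log b$.

Apply the isometries of Lemma \ref{lem:stage} with parameters $(a_j,b_j)$, starting with $j=L$ and ending with $j=1$. Their composition reduces erasures from $2^{-b_1}$ to $2^{-b_{L+1}}$. The dimension grows by a factor of at most $\prod_j(1+1/(3j^2))<2$. The loss is
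\[
\prod_{j\le L}a_j^{C_1}\le b^{C\log\log b}.
\]

If $N=2^q$, all intermediate spaces fit in one register of $q+1$ qubits, and padding requires no operation. A layer is made of four steps:
\begin{enumerate}
\item the bijection of Lemma \ref{lem:peel} on the last $Q$ qubits;
\item a reflection on the remaining $O(\log a_j)$ qubits;
\item a quadratic phase controlled by those qubits, followed by an inverse Fourier transform on $\ell$ qubits;
\item the inverse of the bijection.
\end{enumerate}
Each step takes $q^{O(1)}$ gates. For the first and last we use that a bijection which is efficiently computable in both directions can be computed reversibly in place. Only $O(\log q)$ stages differ from the identity, and each has $t$ layers.
\end{proof}

\section{From spread isometries to observables}

\begin{proposition}\label{prop:bases}
For all $k$ and $\delta>0$ there is a constant $C$ with the following property. Let $N$ be a power of two, let $V:\C^p\to\C^N$ be $(\delta,\epsilon)$-spread, and suppose that $p\ge h$ and $hN\le n\le Rp$. Then one can compute from $V$ a family of at most $CR^h$ unitaries on $\C^n$ that is $(k,C(R/\epsilon)^{2h})$-stable.

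Suppose also that $p$ is a power of two, that $n=hN$, and that $V$ is the restriction of a circuit with $G$ gates. Then each unitary is a circuit with $G+(R\log n)^{O(1)}$ gates.
\end{proposition}

\subsection{Large minors}

We need the density theorem for semialgebraic relations \cite{FGLNP} (see also \cite{FPS}), in the following special case.

\medskip\noindent
\textbf{(D)} \emph{For all $h,d,d'$ and $\theta>0$ there is $c_1>0$ with the following property. Let $v_1,\dots,v_N\in\mathbb{R}^d$, and let $f$ be a real polynomial of degree at most $d'$ on $(\mathbb{R}^d)^h$. If $f(v_{a_1},\dots,v_{a_h})\ge0$ for at least $\theta N^h$ tuples $(a_1,\dots,a_h)$, then this holds for all tuples in some product $S_1\times\dots\times S_h$ with $|S_i|\ge c_1N$.}

\medskip
Repeated points are allowed, as one sees by appending the index as a coordinate. What matters for us is that $c_1$ does not depend on the coefficients of $f$. This will make the number of observables independent of $\epsilon$.

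For a matrix $Y$ with $h$ columns put $\vol(Y)=\det(Y^*Y)^{1/2}$. Let $\pi=(\pi_1,\dots,\pi_h)$ be a tuple of permutations of $[N]$. For an $N\times h$ matrix $Z$, let $Z_{\pi(a)}$ be the $h\times h$ matrix formed by its rows $\pi_1(a),\dots,\pi_h(a)$.

\begin{lemma}\label{lem:minors}
There are $c=c(h,\delta)>0$ and a family $\cF$ of at most $1/c$ tuples of permutations from \textup{(E)} with the following property. For every $(\delta,\epsilon)$-spread $V:\C^p\to\C^N$ and every $p\times h$ matrix $Y$, some $\pi\in\cF$ satisfies
\[
\sum_{a\in[N]}\big|\det(VY)_{\pi(a)}\big|^{2/h}\ge c\,\epsilon^2\vol(Y)^{2/h}.
\]
\end{lemma}

\begin{proof}
Replacing $Y$ by $YG$ multiplies both sides by $|\det G|^{2/h}$, so we may assume that $Y$ has orthonormal columns. Let $v_a$ be the $a$th row of $\sqrt N\,VY$. For every unit vector $\xi\in\C^h$, more than $\delta N$ indices satisfy $|v_a\xi|\ge\epsilon$. Otherwise, erasing those indices from $VY\xi$ would leave norm less than $\epsilon$.

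Given fewer than $h$ rows, apply this to a unit vector $\xi$ that they all annihilate. It follows that more than $\delta N$ rows lie at distance at least $\epsilon$ from their span. Choosing rows one at a time, we find at least $\delta^hN^h$ tuples with
\begin{equation}\label{eq:det}
|\det(v_{a_1},\dots,v_{a_h})|^2-\epsilon^{2h}\ge0.
\end{equation}
By (D), inequality \eqref{eq:det} holds on a product $S_1\times\dots\times S_h$ of sets with densities $\mu_i\ge c_1=c_1(h,\delta)$.

Take $e$ in (E) so that $\lambda=2\cdot2^{-e/25}\le c_1^h/(2h)$, and let $\mathcal M$ be the averaging operator. Let $\cF$ consist of all $2^{eh}$ tuples of these permutations. For uniform $a\in[N]$ and $\pi\in\cF$,
\[
\mathbb{P}\{\pi_i(a)\in S_i\text{ for all }i\}=\mathbb{E}_a\prod_i(\mathcal M1_{S_i})(a)\ge\prod_i\mu_i-h\lambda\ge c_1^h/2.
\]
Here we used that $\mathcal M1_{S_i}$ takes values in $[0,1]$ and that $\mathbb{E}|\mathcal M1_{S_i}-\mu_i|\le\lambda$. So for some $\pi$, at least $c_1^hN/2$ terms of the sum are at least $\epsilon^2/N$.
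\end{proof}

\subsection{Replacing the isometry by unitaries}

An isometry needs spare coordinates that start at zero, and an unknown state has none. We let the rest of the state occupy those coordinates, and separate its contribution by varying a phase.

Cut $[n]$ into $s\le2hR+1$ intervals of length at most $\lfloor p/h\rfloor$. For each choice of $h$ intervals, fix a set $I$ of exactly $p$ indices containing their union. There are at most $s^h$ such sets. For each of them, each $\omega$ with $\omega^{2h}=1$ and each $\pi\in\cF$, define
\[
U_{I,\omega,\pi}=P_\pi\,\tilde V\,Z_\omega\,P_I.
\]
The factors are as follows.
\begin{itemize}
\item $P_I$ is a permutation moving the coordinates in $I$ to the first $p$ places.
\item $Z_\omega$ multiplies the first $p$ coordinates by $\omega$.
\item $\tilde V$ is a unitary on the first $hN$ coordinates that maps $(z,0)$ to $h^{-1/2}(Vz,\dots,Vz)$ for $z\in\C^p$.
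\item $P_\pi$ moves coordinate $(i,\pi_i(a))$ to $(i,a)$.
\end{itemize}
The last two act as the identity on the remaining coordinates. Let $\cU$ be this family. Then $|\cU|\le CR^h$.

\begin{lemma}\label{lem:gap}
The family $\cU$ satisfies \eqref{eq:crit} with $g=c'(\epsilon^2/R)^h$, where $c'=c'(h,\delta)>0$.
\end{lemma}

\begin{proof}
Let $Y$ be $n\times h$ with orthonormal columns, and let $Y_I$ consist of its rows in $I$. By the Cauchy--Binet formula, the squared moduli of the $h\times h$ minors of $Y$ sum to $1$. Any $h$ rows lie in one of the sets $I$. Hence $\vol(Y_I)^2\ge s^{-h}$ for some $I$. Fix this $I$, and fix the $\pi$ that Lemma \ref{lem:minors} gives for $Y_I$.

The block $F_a(\omega)=(U_{I,\omega,\pi}Y)^{(a)}$ has the form
\[
F_a(\omega)=\omega\,h^{-1/2}(VY_I)_{\pi(a)}+E_a,
\]
where $E_a$ does not depend on $\omega$. So $\det F_a(\omega)$ is a polynomial in $\omega$ of degree at most $h$, whose coefficient of $\omega^h$ does not involve $E_a$:
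\[
\frac1{2h}\sum_\omega\omega^{-h}\det F_a(\omega)=h^{-h/2}\det(VY_I)_{\pi(a)}.
\]
Therefore $\sum_\omega|\det F_a(\omega)|^{2/h}\ge h^{-1}|\det(VY_I)_{\pi(a)}|^{2/h}$. Summing over $a$, we find one $\omega$ for which $F_a=F_a(\omega)$ satisfies
\[
\sum_a|\det F_a|^{2/h}\ge\frac{c\,\epsilon^2}{2h^2s}.
\]
Finally, $|\det F_a|\le s_{\min}(F_a)\|F_a\|_F^{h-1}$ and $\sum_a\|F_a\|_F^2\le h$. H\"older's inequality gives
\[
\sum_a|\det F_a|^{2/h}\le\Big(\sum_as_{\min}(F_a)^2\Big)^{1/h}h^{(h-1)/h},
\]
and the lemma follows.
\end{proof}

\subsection{Dual certification}

\begin{proof}[Proof of Lemma \ref{lem:crit}]
As in \cite{Five}, we use only that $H=\rho-\sigma$ has trace zero and at most $k$ negative eigenvalues. Let $E$ be the span of the eigenvectors with negative eigenvalues. Write the positive part of $H$ as $\sum_i\lambda_iy_iy_i^*$, with orthonormal $y_i\perp E$. Then $\sum_i\lambda_i=\|H\|_1/2$.

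For $U\in\cU$ and $a\in[N]$, let $\Pi_{U,a}$ be the projection of $\C^h$ onto the orthogonal complement of $\{(Ux)^{(a)}:x\in E\}$. The certificate is the quadratic form
\[
\Phi(y)=\sum_{U,a}\|\Pi_{U,a}(Uy)^{(a)}\|_2^2.
\]
It vanishes on $E$. Let $y\perp E$ be a unit vector. Since $\dim E\le h-1$, there is an $n\times h$ matrix $Y$ with orthonormal columns whose range contains $E$ and $y$. As $\|y-x\|_2\ge1$ for all $x\in E$,
\[
\|\Pi_{U,a}(Uy)^{(a)}\|_2=\min_{x\in E}\|(U(y-x))^{(a)}\|_2\ge s_{\min}\big((UY)^{(a)}\big).
\]
So $\Phi(y)\ge g$ by \eqref{eq:crit}.

Let $M_{U,a}$ be the principal submatrix of $UHU^*$ on the block $[h]\times\{a\}$. Then
\[
\sum_{U,a}\|M_{U,a}\|_1\ge\sum_{U,a}\tr(\Pi_{U,a}M_{U,a})=\sum_i\lambda_i\Phi(y_i)\ge\frac g2\|H\|_1.
\]
The product Pauli bases determine every Hermitian $h\times h$ matrix $M$, so
\[
\|M\|_1\le C_h'\sum_O\|\diag(OMO^*)\|_1.
\]
The entries of $\diag(OM_{U,a}O^*)$, over all $O$, $U$ and $a$, are distinct coordinates of $r\cA(H)$, where $r=3^{\log h}|\cU|$. Hence $g\|H\|_1\le2C_h'r\|\cA(H)\|_1$.
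\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:bases}]
The first assertion follows from Lemmas \ref{lem:gap} and \ref{lem:crit}. For the second, take intervals of length exactly $p/h$, and take each $I$ to be a union of $h$ of them. Then $P_I$, $Z_\omega$ and $O$ act only on the leading $\log(nh/p)\le\log(Rh)$ qubits. For $\tilde V$ use Hadamard gates on the first $\log h$ qubits and the given circuit on the others. The map $P_\pi$ is a controlled permutation from (E).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
If $n$ is bounded in terms of $k$, use any finite family of bases that determines all states. Otherwise let $N$ be the largest power of two with $hN\le n$, and let $p=N/2$. Apply Proposition \ref{prop:spread} in dimension $p$ with $b=\log p+1$, and pad the output with zeros. This gives a $(\delta_0/2,1/\Lambda(b))$-spread isometry $\C^p\to\C^N$.

Proposition \ref{prop:bases}, with $R=4h$, now gives a family whose size is bounded in terms of $k$, with
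\[
K\le C\Lambda(b)^{2h}\le(\log n)^{C(k)\log\log\log n}.
\]
If $n=2^q$ then $n=hN$, and the circuit statements of both propositions apply.
\end{proof}

\section{Implications related to Kashin's theorem}

An isometry $V:\C^p\to\C^M$ of distortion at most $\Delta$ is $(1/(4\Delta^2),1/(2\Delta))$-spread. Indeed, for a unit vector $x$ and any set $T$,
\begin{equation}\label{eq:dist}
\sqrt M/\Delta\le\|Vx\|_1\le\sqrt{|T|}+\sqrt M\,\|(Vx)_{T^c}\|_2.
\end{equation}

\subsection{Equivalence with Euclidean sections}

\begin{proof}[Proof of Theorem \ref{thm:equiv}]
(a) We may assume $p\ge h$, since otherwise $n$ is bounded. Follow the given isometry by the map of Proposition \ref{prop:spread} with $b=\max(4,\log(4\Delta^2))$. Pad the output to the next power of two, $N<4M$. By \eqref{eq:dist}, the result is $(\delta_0/2,\epsilon)$-spread with $1/\epsilon=2\Delta\Lambda(b)$.

Since $hN\le8kM\le n$, Proposition \ref{prop:bases} applies. As $\delta_0$ is absolute, the number of unitaries does not depend on $\Delta$. Finally $h\le2k$ and $\Lambda(b)^{4k}\le C(k)\Delta$, so $K\le C\Delta^{4k+1}$.

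(b) Let $x,y$ be orthonormal. The matrix $H=xy^*+yx^*$ is the difference of the pure states $(x\pm y)/\sqrt2$, and $\|H\|_1=2$. So \eqref{eq:stable} gives
\[
1\le\frac Kr\sum_{j,a}|(U_jx)_a|\,|(U_jy)_a|.
\]
Average over $y$ uniform on the unit sphere of $x^\perp$, for which $\mathbb{E}|(U_jy)_a|\le(n-1)^{-1/2}$. This yields
\[
r^{-1/2}\sum_j\|U_jx\|_1\ge\frac{\sqrt{r(n-1)}}K\ge\frac{\sqrt{rn}}{\sqrt2K}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sub}]
We use the observation of Indyk and Szarek \cite{IS} that distortion is submultiplicative under tensor products. To recall the proof, let $V$ and $V'$ map into $\C^M$ and $\C^{M'}$, with distortions $\Delta$ and $\Delta'$. By Minkowski's inequality,
\[
\sum_{a,a'}|(VXV'^{\,T})_{aa'}|\ge\frac{\sqrt{M'}}{\Delta'}\sum_a\|e_a^TVX\|_2\ge\frac{\sqrt{M'}}{\Delta'}\Big(\sum_c\|VXe_c\|_1^2\Big)^{1/2}\ge\frac{\sqrt{MM'}}{\Delta\Delta'}\|X\|_F.
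\]

Let $\ell=\lceil3/\gamma\rceil$. We may assume that $q$ is large. Split $q-\log h-\ell$ qubits into $\ell$ nearly equal groups. On a group of $s$ qubits, apply an isometry $\C^{2^s}\to\C^{2^{s+1}}$ of bounded distortion. The complexification of a random real isometry has this property with high probability \cite{Kas}. Like any isometry of that size, it is the restriction of a circuit with $4^ss^{O(1)}=O(n^\gamma)$ gates.

The tensor product has distortion bounded in terms of $\gamma$. By \eqref{eq:dist} it is spread, with parameters depending only on $\gamma$. Apply Proposition \ref{prop:bases} with $R=h2^\ell$.
\end{proof}

\subsection{Fisher information}

The \emph{Fisher floor} $\eta$ of \cite{XYZ} is the least ratio of classical to quantum Fisher information over all pure states and directions. With $V=r^{-1/2}(U_1,\dots,U_r)$, it equals
\[
\eta=\inf_{x,y\text{ orthonormal}}\ \sum_{a:\,(Vx)_a\ne0}\frac{\big(\operatorname{Re}\overline{(Vx)_a}(Vy)_a\big)^2}{|(Vx)_a|^2}.
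\]
By Cauchy--Schwarz the sum is at least $\|\cA(xy^*+yx^*)\|_1^2/4$. So a $(1,K)$-stable family has $\eta\ge K^{-2}$. Theorem \ref{thm:main} thus gives $O(1)$ explicit bases with floor $(\log n)^{-O(\log\log\log n)}$, which answers the question of \cite{XYZ} up to that factor.

Conversely, given a unit vector $y$ and a set $T$ of at most $n-2$ indices, choose a unit vector $x\perp y$ with $(Vx)_T=0$. Then $\eta\le\|(Vy)_{T^c}\|_2^2$. So $Vy$ has more than $n-2$ coordinates of modulus at least $\sqrt{\eta/(rn)}$, and $V$ has distortion $O(r/\sqrt\eta)$. Finding $O(1)$ explicit bases with a constant floor is therefore also equivalent to finding explicit subspaces of proportional dimension and bounded distortion.

\section{Discussion}

The Haar observables of \cite{Vor} can be replaced by a constant number of deterministic circuits of polynomial size. The guarantee is uniform over all states of a fixed rank, and noise is amplified by at most $q^{O(\log\log q)}$ on $q$ qubits. We have not removed this factor. By Theorem \ref{thm:equiv}(b), making it polynomial in $q$ would already improve on the distortion in \cite{GLR}.

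A polynomial factor is available if the number of observables may grow slowly. In the proof of Proposition \ref{prop:spread}, take every $a_j$ equal to one large constant $a$. The dimension then grows by at most $q^{2(t+1)/a}$, and the loss is at most $q^{C_1\log a}$. For fixed $k$ and any $\gamma>0$, Proposition \ref{prop:bases} gives $O(q^\gamma)$ explicit observables with $K=q^{O(1)}$.

The constant $r(k)$ produced by our proof is very large, even for $k=1$. We do not know whether five explicit bases can have $K=n^{o(1)}$, or whether $r(k)$ can be taken linear in $k$.

\end{document}
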